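\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RA}{\mathcal{R}_A}
\newcommand{\pref}{\succcurlyeq}

\begin{document}
\title[A threshold at five alternatives]{Strategy-proof, majoritarian and Paretian aggregation in large electorates: a threshold at five alternatives under neutral strict preferences on preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a social welfare function is strategy-proof depends on how agents compare social preferences. We let those comparisons be arbitrary, provided that they are \emph{strict} and that their domain is \emph{neutral}, i.e.\ closed under relabeling of the alternatives. Inputs and outputs are arbitrary total preorders. For every number of agents above an absolute constant, some such domain admits a strategy-proof, weakly Paretian social welfare function that adopts any preorder submitted by a majority if and only if there are at most four alternatives. The rule for four alternatives is explicit and works for any number of agents. With five or more alternatives, the failure of the weak Pareto principle under the co-majority rule therefore cannot be repaired within this class of domains and rules. For the full single-peaked domain of any neutral metric, the impossibility holds for every odd number of agents from three on.

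\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

A social welfare function turns a profile of total preorders on a set of alternatives into a single total preorder. To ask whether it is \emph{strategy-proof}, one has to say how an agent compares two social preorders, that is, one has to specify her \emph{preferences on preferences}. Her preferences on the alternatives do not determine them. The literature has therefore proceeded by selecting a distance or a betweenness relation, and its conclusions vary with the selection.

Savaglio, Vannucci (2022) select the betweenness of the median semilattice of total preorders, and obtain a way out of Arrow's theorem. For an odd number of agents, the \emph{co-majority rule} is strategy-proof, anonymous and neutral. It is also \emph{majoritarian}: a preorder submitted by more than half of the agents is adopted. However, it satisfies only the basic Pareto principle, which concerns non-strict preferences, and not the \emph{weak Pareto principle} of Arrow's theorem. For instance, let three agents divide five alternatives into good and bad ones, the good ones being $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$ respectively. Everybody strictly prefers $1$ to $5$, yet the rule declares all five alternatives indifferent. Vannucci (2022) calls such an outcome a \emph{stalemate}. Two questions arise:

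\begin{itemize}
\item Are stalemates an artifact of one particular semilattice?
\item Does \emph{any} specification of preferences on preferences reconcile strategy-proofness, respect for majorities and the weak Pareto principle?
\end{itemize}

The second question is trivial if agents may be indifferent among all outcomes but their own, or if their comparisons may rely on a fixed labeling of the alternatives (Examples 2 and 3). We accordingly work in the following setting:

(a) every total preorder is an admissible input and output;

(b) preferences on preferences are \emph{strict}, and each agent ranks her own preorder first;

(c) the set of admissible preferences on preferences is \emph{neutral}, i.e.\ closed under relabeling of the alternatives.

\noindent No metric, betweenness or single-peakedness is assumed, and the rule is not assumed to be anonymous or neutral. Our main results are the following.

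\begin{description}
\item[$(i)$] (Theorem 1) With \emph{five or more} alternatives, and a number of agents above an absolute constant, no majoritarian and weakly Paretian social welfare function is strategy-proof on any such domain.

\item[$(ii)$] (Theorem 2) With \emph{at most four} alternatives, such a function and such a domain do exist, for every number of agents. For an odd number of agents the function is also anonymous and neutral. It begins with a vote on the three ways of splitting four alternatives into two pairs, the device that underlies the solution of the quartic equation.

\item[$(iii)$] (Propositions 2 and 3) In two cases an impossibility holds for \emph{every} odd number $n\geq3$ of agents. One is that of the full single-peaked domain of an arbitrary neutral metric, with at least five alternatives. The other is that of linear orders as inputs and outputs, where three alternatives suffice and no Pareto condition is needed.
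\end{description}

The closest earlier impossibility results, due to Bossert, Storcken (1992), Athanasoglou, Bonkoungou, Ehlers (2025) and Lederer (2026), concern the Kemeny distance on linear orders. Lederer observes that other distances might allow more positive results. Theorem 1 deals with all the specifications satisfying (a)--(c) at once. Since no geometry is given, its proof recovers one from the rule itself, and then shows that total preorders have the wrong symmetries to carry it.

Section 2 sets up the model, Section 3 presents the main results, and Section 4 gives applications and examples. Section 5 lists the questions that remain open. Theorem 1 is proved in Appendix A, by means of an auxiliary result established in Appendix B. Appendix C discusses related work.

\section{Notation, definitions and preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $X$ a nonempty finite set of outcomes. An \textbf{aggregation rule} is a function $f:X^N\to X$. A \textbf{domain} on $X$ is a set $D$ of \emph{linear} orders on $X$ such that every $x\in X$ is the top of at least one of them. For each $x$ we fix one order $\pref_x\in D$ with top $x$, and write $\succ_x$ for its strict part.

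\begin{definition}
An aggregation rule $f$ is:

$(i)$ \textbf{strategy-proof} on $D$ if $f(x_N)\pref f(y_i,x_{N\setminus\{i\}})$ for all $x_N\in X^N$, $i\in N$, $y_i\in X$, and every order $\pref$ in $D$ whose top is $x_i$;

$(ii)$ \textbf{$q$-majoritarian}, where $\frac12\leq q<1$, if $f(x_N)=x$ whenever more than $qn$ agents submit $x$, and \textbf{majoritarian} if it is $\frac12$-majoritarian;

$(iii)$ \textbf{anonymous} if it is invariant under permutations of the agents.
\end{definition}

Given a finite set $K$ and a map $\pi:N\to K$, the rule $(y_k)_{k\in K}\mapsto f((y_{\pi(i)})_{i\in N})$ is called a \textbf{merger} of $f$. Its players are the blocks $\pi^{-1}(k)$, some of which may be empty.

\begin{claim}\label{basic}
Let $f$ be strategy-proof on $D$. Then $(i)$ if the outcome is $a$ and some agents change their reports to $a$, the outcome is still $a$; $(ii)$ every merger of $f$ is strategy-proof on $D$.
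\end{claim}

\begin{proof}
Change one report at a time. In $(i)$, an agent with top $a$ could otherwise gain by returning to her former report. In $(ii)$, each change from $x$ to $y$ makes the outcome weakly worse for every order in $D$ with top $x$.
\end{proof}

Let $A$ be a nonempty finite set of alternatives and $\RA$ the set of total preorders on $A$. We write a preorder by listing its indifference classes from best to worst, as in $3|12|4$. Universal indifference is denoted by $O$. A \textbf{social welfare function} is an aggregation rule with $X=\RA$.

A permutation $\sigma$ of $A$ acts on preorders by relabeling, and hence also on orders of preorders. We shall often use the following fact: \emph{$\sigma$ fixes a total preorder if and only if each cycle of $\sigma$ lies within one indifference class}. For instance, a preorder fixed by $(12)(34)$ is also fixed by $(34)$.

\begin{definition}
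A domain on $\RA$ is \textbf{neutral} if every permutation of $A$ maps it to itself. A social welfare function $f$ is:

$(i)$ \textbf{neutral} if $f((\sigma R_i)_{i\in N})=\sigma f(R_N)$ for every profile $R_N$ and permutation $\sigma$ of $A$;

$(ii)$ \textbf{weakly Paretian} if $f(R_N)$ ranks $a$ strictly above $b$ whenever every $R_i$ does.

\noindent It satisfies the \textbf{basic Pareto principle} if $a\,f(R_N)\,b$ whenever $aR_ib$ for every $i$.
\end{definition}

Distances fit into this setting as follows. A \textbf{loss function} is a map $\ell$ from $X\times X$ to a linearly ordered set, with $\ell(x,x)<\ell(x,y)$ for $y\neq x$. A rule \textbf{penalizes misreports} under $\ell$ if, whenever an agent changes the outcome by deviating from $x$, she strictly increases its loss $\ell(x,\cdot)$. Let $D_\ell$ consist of all the orders obtained by ranking outcomes by increasing $\ell(x,\cdot)$, for some $x$, and breaking ties in any way. A rule that penalizes misreports is strategy-proof on $D_\ell$. Moreover, $D_\ell$ is neutral if $\ell$ is \textbf{neutral}, meaning that $\ell(\sigma x,\sigma y)=\ell(x,y)$ for all $\sigma,x,y$.

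\begin{claim}\label{restrict}
Let $\varnothing\neq B\subseteq A$. If a weakly Paretian, $q$-majoritarian social welfare function for $A$ is strategy-proof on a neutral domain, then the same holds for some social welfare function for $B$ with the same agents. Anonymity, neutrality and the basic Pareto principle are inherited.
\end{claim}

\begin{proof}
Identify $\mathcal R_B$ with the set of preorders on $A$ that rank $A\setminus B$ strictly below $B$, in a fixed linear order. By the weak Pareto principle the function maps $\mathcal R_B^N$ into $\mathcal R_B$. Take its restriction, together with the restrictions to $\mathcal R_B$ of those orders in the domain whose tops lie in $\mathcal R_B$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
There are absolute constants $n_0$ and $q_0\in(\frac12,1)$ with the following property. Let $|A|\geq5$ and $n\geq n_0$, and let $f$ be a $q_0$-majoritarian (for instance, majoritarian) social welfare function that is strategy-proof on some neutral domain of linear orders on $\RA$. Then $f$ is not weakly Paretian.

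If $|A|=5$, then $f$ even returns universal indifference at some profile where all agents rank one given alternative strictly above another.
\end{theorem}

The proof is in Appendix A. Theorem 1 imposes no symmetry on $f$. The symmetry needed in the proof comes from the following fact.

\begin{proposition}\label{two}
Let $f,g:X^N\to X$ be strategy-proof on the same domain. If they agree at every profile with at most two distinct entries, then $f=g$.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n\leq2$ being trivial. Let $n\geq3$, and call a profile \emph{split} if $f$ and $g$ differ there. The mergers that join two given agents agree by induction, so the reports at a split profile are pairwise distinct. Attribute the order $\pref_x$ to an agent who currently reports $x$.

At a split profile, let an agent \emph{move} by changing her report to the one of the two outcomes that she prefers, say $a$. The rule that chose $a$ still does, by Claim \ref{basic}. The other rule now chooses some $b\neq a$, since otherwise she would have manipulated it. So the new profile is split. At the new profile every other agent prefers $b$ to $a$, since otherwise a move by that agent would give a split profile in which $a$ is reported twice.

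Suppose that a split profile exists, and let agents $1$ and $2$ move alternately. We obtain $a_1,a_2,\dots$ such that the two outcomes after the $j$-th move are $a_j$ and $a_{j+1}$, where $a_j$ is the mover's report and all other agents prefer $a_{j+1}$. Agent $3$ never moves, so this infinite sequence is strictly increasing for her order. That is impossible, as $X$ is finite.
\end{proof}

In particular, for odd $n$ a domain admits at most one majoritarian strategy-proof rule. That rule must therefore be anonymous, and commute with every permutation of $X$ that preserves the domain.

We turn to four alternatives. Let $A=\{1,2,3,4\}$ and put
\[
v_1=(1,1,1),\quad v_2=(1,-1,-1),\quad v_3=(-1,1,-1),\quad v_4=(-1,-1,1).
\]
The three coordinates correspond to the three splittings of $A$ into two pairs. Permutations of $A$ act on the $v_a$ through signed permutations of the coordinates. Each point $p\in\{-1,0,1\}^3$ defines a preorder, its \textbf{base}, which ranks the alternatives by decreasing $\langle p,v_a\rangle$. The \textbf{cell} of $p$ consists of its base and the \textbf{refinements} listed below, where $\{a,b,c,d\}=A$.
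\[
\begin{array}{c|c|c|l}
p&\text{number of points}&\text{base}&\text{refinements}\\ \hline
0&1&O&\text{none}\\
(v_a+v_b)/2&6&ab|cd&\text{none}\\
(v_a-v_d)/2&12&a|bc|d&a|b|c|d,\ \ a|c|b|d\\
v_a&4&a|bcd&a|b|cd,\ \ a|c|bd,\ \ a|d|bc\\
-v_d&4&abc|d&ab|c|d,\ \ ac|b|d,\ \ bc|a|d
\end{array}
\]
The $27$ cells partition the $75$ total preorders on $A$. Let $p(R)$ be the point whose cell contains $R$. Say that $R$ \textbf{supports} a refinement if $R$ shares all the strict comparisons that the refinement adds to its base. A preorder supports at most one refinement in each cell.

\begin{definition}
(\textit{Resolvent rule}) Let $n$ be odd. Given $R_N$, let $p^*$ be the coordinatewise median of the points $p(R_i)$. If a majority supports some refinement in the cell of $p^*$, that refinement is the outcome. Otherwise the outcome is the base of $p^*$.
\end{definition}

\begin{theorem}\label{four}
Let $|A|\leq4$. There is a neutral domain on $\RA$ on which, for every $n$, some majoritarian and weakly Paretian social welfare function is strategy-proof. The function also satisfies the basic Pareto principle, and it is anonymous and neutral if $n$ is odd.
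\end{theorem}

\begin{proof}
By Claim \ref{restrict} we may take $|A|=4$. We may also take $n$ odd: for even $n$, use the rule for $n+1$ agents with agent $1$ counted twice, and apply Claim \ref{basic}. The resolvent rule is anonymous and neutral by construction.

Let $s_p(R)$ be the refinement in the cell of $p$ that $R$ supports, or the base of $p$ if there is none. Then $s_{p(R)}(R)=R$. If a majority submits $R$, then $p^*=p(R)$ and the outcome is $R$. So the rule is majoritarian.

\emph{Strategy-proofness.} Regard each cell as a star centered at its base, with path distance $\delta$. Define the neutral loss function
\[
\ell(R,Z)=\Big(\|p(R)-p(Z)\|_1,\ \delta\big(s_{p(Z)}(R),Z\big)\Big),
\]
whose values are ordered lexicographically. Consider an agent with preorder $R$. A misreport moves each coordinate of $p^*$ weakly away from the corresponding coordinate of $p(R)$, and strictly away if that coordinate changes. So a change of $p^*$ increases the first component of the loss.

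Suppose that $p^*$ is unchanged, and put $s=s_{p^*}(R)$. If the truthful outcome is $s$, any change increases the second component. If it is a refinement other than $s$, a majority without her supports it, and she cannot change it. If it is the base and $s$ is not, she can only bring about a refinement other than $s$, which raises the second component from $1$ to $2$. Thus the rule penalizes misreports, and is strategy-proof on $D_\ell$.

\emph{Weak Pareto principle.} Suppose that all agents rank $1$ strictly above $2$. Since $v_1-v_2=(0,2,2)$, the base of $p$ compares $1$ with $2$ according to the sign of $p_2+p_3$. For $p=p(R_i)$ there are two cases. Either $p_2+p_3>0$, or $p_2+p_3=0$ and $R_i$ is a refinement. In the second case $p$ has at least two nonzero coordinates, so $(p_2,p_3)=\pm(1,-1)$. Hence every agent has $p_2=1$ or $p_3=1$, and one of these equalities holds for a majority. Exchanging alternatives $3$ and $4$ if necessary, we may assume $p^*_2=1$.

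If $p_3^*\geq0$, every preorder in the cell of $p^*$ ranks $1$ strictly above $2$. If $p^*_3=-1$, a majority has $p_3=-1$, and therefore $(p_2,p_3)=(1,-1)$. There are three points with these coordinates, and $p^*$ is one of them. Their bases are $3|124$, $3|12|4$ and $123|4$. In their cells, the only preorders that rank $1$ strictly above $2$ are, respectively,
\[
3|1|24,\qquad 3|1|2|4,\qquad 13|2|4.
\]
Each of these three supports all three, because each ranks $1$ above $2$, $1$ above $4$, and $3$ above $2$. So the outcome is one of them.

\emph{Basic Pareto principle.} If $1R_i2$ for every $i$, then $p_2\geq-p_3$ for every agent, and so $p_2^*\geq-p^*_3$. Thus the base of $p^*$ ranks $1$ at least as high as $2$, and nobody supports a refinement that puts $2$ strictly above $1$.
\end{proof}

\begin{corollary}
Let $n\geq n_0$. The following statements are equivalent:

$(i)$ some majoritarian, weakly Paretian social welfare function for $A$ is strategy-proof on some neutral domain of linear orders on $\RA$;

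$(ii)$ $|A|\leq4$.
\end{corollary}

\section{Applications and examples}

\textbf{Single-peaked domains.} Given a metric $d$ on $X$, say that $z$ lies \emph{between} $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. A total preorder with a unique top $x$ is \emph{single-peaked} if $z$ is at least as good as $y$ whenever $z$ lies between $x$ and $y$. A rule $f$ is \textbf{$d$-monotonic} if $f(x_N)$ always lies between $x_i$ and $f(y_i,x_{N\setminus\{i\}})$.

A rule that no agent with a single-peaked total preorder can manipulate must be $d$-monotonic. To see this, use the preorder that ranks $x_i$ first, the other outcomes between $x_i$ and $f(y_i,x_{N\setminus\{i\}})$ second, and all remaining outcomes last. The next result thus covers every median semilattice structure on $\RA$ that is invariant under relabeling, through the metric of its covering graph.

\begin{proposition}
Let $|A|\geq5$, let $n\geq3$ be odd, and let $d$ be a neutral metric on $\RA$. No majoritarian, weakly Paretian social welfare function is $d$-monotonic.
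\end{proposition}

\begin{proof}
Suppose otherwise, and merge the agents into blocks of sizes $\frac{n-1}2$, $\frac{n-1}2$ and $1$. The resulting rule $g$ is majoritarian and weakly Paretian. It is also $d$-monotonic: if $u$ lies between $x$ and $v$, and $v$ between $x$ and $w$, then $u$ lies between $x$ and $w$.

Call a point a \emph{median} of $x,y,z$ if it lies between any two of them. Every median is at distance $\frac12(d(z,x)+d(z,y)-d(x,y))$ from $z$. Since any player can copy another, $g(x,y,z)$ is a median. Let $w$ be any median of $x,y,z$. The distance formula, applied to $x,y,w$, gives $g(x,y,w)=w$. Hence $g(x,y,z)$ lies between $z$ and $w$. As $g(x,y,z)$ and $w$ are equally far from $z$, they coincide. So medians are unique, and $g$ is neutral because $d$ is.

Call $H\subseteq\RA$ a \emph{halfspace} if $g(x,y,z)\in H$ exactly when at least two of $x,y,z$ lie in $H$. We use two classical facts. In a finite metric space where every triple has a unique median, any two points are separated by a halfspace (see van de Vel (1993)). For odd $k$, the majority function of $k$ Boolean variables is a composition of ternary majority functions, without constants (Post (1941)).

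The same composition of copies of $g$ is a weakly Paretian social welfare function for $k$ agents. Its outcome lies in a halfspace exactly when a majority of the reports do. It is therefore majoritarian, and it penalizes misreports under the neutral loss function that counts separating halfspaces. For $k\geq n_0$ this contradicts Theorem \ref{main}.
\end{proof}

\textbf{Linear orders.} Let $\mathcal L_A$ be the set of linear orders on $A$. Neutral domains on $\mathcal L_A$ are defined as before.

\begin{proposition}
Let $|A|\geq3$ and let $n\geq3$ be odd. No majoritarian rule $f:\mathcal L_A^N\to\mathcal L_A$ is strategy-proof on a neutral domain.
\end{proposition}

\begin{proof}
Merging as above, we may assume $n=3$. By Proposition \ref{two} such a rule is anonymous and neutral. If $\sigma$ is a $3$-cycle and $L\in\mathcal L_A$, then $\sigma$ fixes $f(L,\sigma L,\sigma^2L)$. But $\sigma$ fixes no linear order.
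\end{proof}

\textbf{The role of the assumptions.} The examples below show that the impossibility disappears without the weak Pareto principle, without neutrality of the domain, without strictness, or with a much larger majority threshold. In all of them $m=|A|\geq2$ and $n$ is odd.

\begin{example}
(\textit{Without the weak Pareto principle}) A total preorder is determined by the chain of its nonempty proper upper sets. The co-majority rule retains the sets that occur in a majority of the submitted chains. These form a chain, since any two majorities intersect. The rule is majoritarian. It penalizes misreports under the neutral loss function given by the size of the symmetric difference of two chains.
\end{example}

\begin{example}
(\textit{Without neutrality}) Number the elements of $\RA$ arbitrarily, and select the median report. The rule is majoritarian, and it is weakly Paretian because it selects one of the reports. It penalizes misreports when the loss is the absolute difference between the two numbers.
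\end{example}

\begin{example}
(\textit{Without strictness}) Let each agent be indifferent among all preorders other than her own. Select a most frequently submitted preorder, breaking ties by a fixed order. This rule is majoritarian and weakly Paretian, and an agent whose preorder is not selected cannot have it selected by misreporting.
\end{example}

\begin{example}
(\textit{With a large supermajority}) Build the social indifference classes from the top. At each stage, every agent nominates her best remaining alternatives. The next class consists of the alternatives with at least $n/m$ nominations, of which there is at least one. This rule is anonymous, neutral and $(1-\frac1m)$-majoritarian. It is weakly Paretian, since an alternative is not nominated while a unanimously better one remains.

For $Z=Z_1|\cdots|Z_k$, let $M_j$ be the set of $R$-best elements of $Z_j\cup\dots\cup Z_k$. Let $\ell(R,Z)$ be the sequence $(|Z_j\triangle M_j|)_j$, padded with zeros to length $m$ and ordered lexicographically. This is a neutral loss function. At the first stage that a misreport affects, the class can only lose alternatives that the agent truthfully nominates, or gain others. So the rule penalizes misreports.
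\end{example}

\section{Concluding remarks}

With at least five alternatives and sufficiently many agents, every majoritarian social welfare function that is strategy-proof under neutral strict preferences on preferences violates the weak Pareto principle. In this sense the co-majority rule gives up a condition that could not have been kept. With four alternatives, the condition can be kept.

Two quantitative questions are left open. First, our proof gives a very large $n_0$. Outside the setting of Proposition 2, we do not know whether the impossibility in Theorem 1 holds for small electorates, such as $n=3$. Second, for $m\geq5$ alternatives and large electorates, the least threshold $q$ compatible with the other conditions lies between $q_0$ and $1-\frac1m$, by Theorem 1 and Example 4. We do not know whether it tends to $1$ as $m$ grows.

\section{Appendix A}

This appendix proves Theorem \ref{main}. A probability distribution $\mu$ on a finite set is \textbf{tie-free} if no subset has weight $\frac12$. This is the case whenever the weights are integers divided by an odd total. We write $W(\mu)$ for the family of \textbf{winning} sets, those of weight above $\frac12$, and $[x]$ for the point mass at $x$. The following result is proved in Appendix B.

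\begin{proposition}\label{large}
For every $k\geq2$ there are $n_0$ and $q_0\in(\frac12,1)$ with the following property. Let $|X|=k$ and $n\geq n_0$, and let $f:X^N\to X$ be $q_0$-majoritarian and strategy-proof on a domain $D$. Then there is a map $F$ from the tie-free distributions on $X$ to $X$ such that:

\emph{(F1)} $F(\mu)$ is the value of $f$ at some profile with all entries in the support of $\mu$; in particular, $F([x])=x$;

\emph{(F2)} $F(\sigma\mu)=\sigma F(\mu)$ for every permutation $\sigma$ of $X$ that preserves $D$;

\emph{(F3)} if $x$ belongs to every set in $W(\mu)\setminus W(\nu)$, then $F(\mu)\pref_xF(\nu)$;

\emph{(F4)} if $F(\mu)\neq a$, then some set in $W(\mu)$ blocks $a$.

\noindent Here a set $E\subseteq X$ is said to \textbf{block} $a$ if $F(\nu)\neq a$ for every tie-free $\nu$ with $\nu(E)>\frac12$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
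By Claim \ref{restrict}, it suffices to prove the last assertion. Let $A=\{1,\dots,5\}$ and $X=\RA$, and take $n_0$, $q_0$ and $F$ from Proposition \ref{large}. Suppose, for a contradiction, that $f$ never returns $O$ at a profile with a unanimous strict comparison.

A \emph{blocker} will be a set that blocks $O$. No blocker contains $O$, and subsets of blockers are blockers. By (F2), relabelings of blockers are blockers, and $F(\mu)$ is fixed by every permutation of $A$ that preserves $\mu$.

\smallskip
\emph{Step 1. A maximal blocker is determined by one of its members.} For nonempty $E\subseteq X\setminus\{O\}$, put
\[
\omega_E=\frac{(|E|-1)[O]+\sum_{x\in E}[x]}{2|E|-1},\qquad r(E)=F(\omega_E).
\]
A set wins under $\omega_E$ exactly when it includes $E$, or contains $O$ and meets $E$. If $\mu$ is tie-free and $\mu(E)>\frac12$, every set in $W(\omega_E)\setminus W(\mu)$ therefore contains $O$. By (F3), $r(E)\pref_OF(\mu)$. It follows that $E$ is a blocker if and only if $r(E)\neq O$. Taking $\mu=[x]$, we also get
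\begin{equation}\tag{A1}
r(E)\pref_Ox\quad\text{for all }x\in E.
\end{equation}

Let $E$ be an inclusion-maximal blocker. It is nonempty, as every singleton other than $\{O\}$ is a blocker. We claim that
\begin{equation}\tag{A2}
E=\{x\in X:r(E)\succ_xO\}.
\end{equation}
If $x\in E$, every set in $W(\omega_E)\setminus W([O])$ contains $x$, so $r(E)\succ_xO$ by (F3). If $x\notin E\cup\{O\}$, then $r(E\cup\{x\})=O$ by maximality. Every set in $W(\omega_{E\cup\{x\}})\setminus W(\omega_E)$ contains $x$, so $O\pref_xr(E)$. Finally, $O$ belongs to neither side of (A2).

By (A2), $r(E)\in E$, and distinct maximal blockers have distinct values of $r$. Since $r(\sigma E)=\sigma r(E)$, \emph{every permutation that fixes $r(E)$ preserves $E$}.

\smallskip
\emph{Step 2. Two forbidden configurations.} Twenty preorders have exactly two classes, of sizes two and three. They form two orbits under relabeling, according to which class is on top. Through its two-element classes, either orbit may be identified with the edge set of the complete graph on $A$.

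\emph{No blocker contains a three-edge path from either orbit.} Indeed, extend the path to a five-cycle. The uniform distribution on its five edges is preserved by a cyclic permutation of $A$, so its outcome is $O$. But the path has weight $\frac35$.

Let $\{T_{uv}\}$ be the orbit containing the $\pref_O$-best of the twenty preorders, where $\{u,v\}$ is the two-element class of $T_{uv}$. From now on, \emph{edge} means a member of this orbit.

\emph{No blocker contains a triangle of edges.} Otherwise all triangles are blockers. Choose a triangle $E=\{T_{uv},T_{uw},T_{vw}\}$ containing the $\pref_O$-best of the twenty. Then $r(E)\neq O$, and $r(E)$ is fixed by all permutations that preserve $\{u,v,w\}$. So its classes are $\{u,v,w\}$ and the complement. It is thus one of the twenty preorders, and does not belong to $E$. This contradicts (A1).

\smallskip
\emph{Step 3. The use of the Pareto condition.} The preorders $T_{12},T_{13},T_{14}$ make the same strict comparison between $1$ and $5$. By (F1) and our supposition, the uniform distribution on them has an outcome other than $O$. By (F4), some blocker contains two of them.

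Call a maximal blocker \emph{wide} if it contains two adjacent edges. We have just seen that wide blockers exist. Let $z_0$ be the $\pref_O$-best element of their union, and let $\mathcal Z$ be its orbit. If a wide blocker $E$ contains $z_0$, then $r(E)\in E$ and (A1) give $r(E)=z_0$. Relabeling, we obtain
\begin{equation}\tag{A3}
\text{if $E$ is wide and $z\in E\cap\mathcal Z$, then $z=r(E)$.}
\end{equation}
In particular, a wide blocker contains at most one member of $\mathcal Z$. Some wide blocker contains $z_0$ and two edges, so $\mathcal Z$ contains neither an edge nor $O$. By relabeling that blocker, fix a wide blocker $E_1$ containing $T_{12}$, $T_{13}$ and some $z\in\mathcal Z$.

\smallskip
\emph{Step 4. Every permutation that fixes alternative $1$ preserves $E_1$.} Put $\tau=(12)(34)$ and $\sigma=(34)$, and consider
\[
\mu=\tfrac1{15}\big(3[T_{13}]+3[T_{12}]+3[T_{24}]+2[z]+2[\tau z]+2[O]\big).
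\]
Since $\mu(E_1)\geq\frac8{15}$, the outcome $V=F(\mu)$ is not $O$. As $\tau$ preserves $\mu$, it fixes $V$. Hence $\sigma$ fixes $V$ too, and $F(\sigma\mu)=V$. The average of $\mu$ and $\sigma\mu$ is
\[
\bar\mu=\tfrac1{30}\Big(6[T_{12}]+3\big([T_{13}]+[T_{24}]+[T_{14}]+[T_{23}]\big)+2\big([z]+[\tau z]+[\sigma z]+[\sigma\tau z]\big)+4[O]\Big).
\]
Every set that blocks $V$ has weight below $\frac12$ under $\mu$ and $\sigma\mu$, and hence under $\bar\mu$. If the same held for every set that blocks $O$, then by (F4) a tie-free distribution close enough to $\bar\mu$ would have both $V$ and $O$ as its outcome. So some maximal blocker $E$ has $\bar\mu(E)\geq\frac{15}{30}$.

Count weights in thirtieths. By Step 2, $E$ omits an edge from each of the paths $T_{13},T_{12},T_{24}$ and $T_{14},T_{12},T_{23}$. Its edges therefore contribute at most $12$. If $E$ were not wide, they would contribute at most $6$, and its total weight would be at most $14$. So $E$ is wide. By (A3), the remaining weight of at least $3$ comes from a single member of $\mathcal Z$. Thus two of $z,\tau z,\sigma z,\sigma\tau z$ coincide, and $z$ is fixed by $\tau$, by $\sigma$, or by $\sigma\tau=(12)$.

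If $(12)$ fixed $z=r(E_1)$, it would preserve $E_1$, which would then contain the triangle $T_{12},T_{13},T_{23}$. If $\tau$ fixes $z$, so does $\sigma$. Hence $z$ is fixed by $(34)$.

Our assumptions on $E_1$ are symmetric in $2,3$ and in $4,5$. So the same argument shows that $z$ is fixed by $(35)$, $(24)$ and $(25)$. These four transpositions generate all permutations of $\{2,3,4,5\}$, and the assertion follows from Step 1. Moreover, the classes of $z$ are $\{1\}$ and its complement.

\smallskip
\emph{Step 5. The blocker $E_1$ contains a forbidden path.} For $u\in\{1,2,3\}$, let $E_u$ and $z_u$ be the images of $E_1$ and $z$ under any permutation taking $1$ to $u$. They are well defined by Step 4, the $z_u$ are distinct, and $r(E_u)=z_u$. Consider
\[
\nu=\tfrac1{27}\Big(6\big([T_{12}]+[T_{13}]+[T_{23}]\big)+2\big([z_1]+[z_2]+[z_3]\big)+3[O]\Big).
\]
Since $\nu(E_1)\geq\frac{14}{27}$, the outcome $U=F(\nu)$ is not $O$. It is fixed by every permutation that preserves $\{1,2,3\}$, so its classes are $\{1,2,3\}$ and $\{4,5\}$.

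Put $\nu'=\frac1{29}(27\nu+2[U])$. Every set in $W(\nu')\setminus W(\nu)$ contains $U$, so $F(\nu')=U$ by (F3). By (F4), some maximal blocker $E$ has $\nu'(E)\geq\frac{15}{29}$.

Count weights in twenty-ninths. With at most one edge of the triangle, $E$ would have weight at most $6+6+2=14$. By Step 2 it therefore contains exactly two of these edges, of total weight $12$, and is wide. By (A3) it contains at most one $z_u$. To reach $15$, it must contain both some $z_u$ and $U$. Then $r(E)=z_u$, so $E=E_u$ and $U\in E_u$. Since $U$ is fixed by the permutations of $\{1,2,3\}$, we conclude that $U\in E_1$.

By Step 4, $E_1$ contains every relabeling of $U$ whose two-element class lies in $\{2,3,4,5\}$. Those with two-element classes $\{2,3\}$, $\{3,4\}$ and $\{4,5\}$ form a three-edge path in one of the two orbits. This contradicts Step 2.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Proposition \ref{large}]
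\emph{Weighted rules.} Let $w$ be a tie-free distribution on a finite set $K$ of players. A \emph{$w$-rule} is a rule $X^K\to X$ that is strategy-proof on $D$ and that, at every profile with at most two distinct entries, selects the entry submitted by a set in $W(w)$. By Proposition \ref{two} there is at most one $w$-rule $g_w$, and it depends only on $W(w)$. By Claim \ref{basic}, a merger of a $w$-rule is the rule for the merged weights.

On $k+1$ players there are only finitely many families $W(w)$. Choose a representative $w$ for each. Then choose $\eta>0$ such that every winning set of every representative has weight above $\frac12+2\eta$. Put $q_0=\frac12+\eta$ and $n_0=\lceil(k+1)/\eta\rceil$.

Given a representative $w$ and $n\geq n_0$, divide $N$ into $k+1$ blocks whose sizes differ from the numbers $nw_j$ by at most $1$. Every winning set of blocks has more than $(\frac12+2\eta)n-(k+1)\geq q_0n$ agents. So the corresponding merger of $f$ is a $w$-rule. With fewer players, add players of weight zero and afterwards merge them with an original one. Thus, for every tie-free $w$ on at most $k+1$ players, $g_w$ exists and is a merger of $f$.

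For a tie-free $\mu$ on $X$, take $X$ itself as the set of players. Let $F(\mu)$ be the value of $g_\mu$ when each player $x$ reports $x$. Merging the players who make the same report gives
\begin{equation}\tag{B1}
g_w\big((x_j)_{j\in K}\big)=F\Big(\sum_{j\in K}w_j[x_j]\Big)\qquad(|K|\leq k+1).
\end{equation}
Taking the support of $\mu$ as $K$ yields (F1). If $\sigma$ preserves $D$, then $(x_j)\mapsto\sigma^{-1}g_w((\sigma x_j))$ is again a $w$-rule, and so equals $g_w$. Together with (B1), this yields (F2).

\smallskip
\emph{Flips.} Say that a tie-free $\nu$ is obtained from a tie-free $\mu$ by \emph{flipping} $S$ if $W(\mu)\setminus W(\nu)=\{S\}$. In the simplex of distributions, the hyperplanes $\{\lambda:\lambda(S)=\frac12\}$ are distinct for distinct partitions $\{S,X\setminus S\}$ into nonempty sets. Given any tie-free $\mu$ and $\nu$, we can therefore perturb them, without changing their winning sets, so that the segment between them crosses these hyperplanes one at a time. So one can pass from $\mu$ to $\nu$ by successive flips, each of a set in $W(\mu)\setminus W(\nu)$.

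Consider a single flip of $S$, from $\mu$ to $\nu$, with $F(\mu)=a\neq b=F(\nu)$. We show that

$(\alpha)$ $a\succ_xb$ for $x\in S$, and $b\succ_xa$ for $x\notin S$;

$(\beta)$ $X\setminus S$ blocks $a$.

Let $\lambda$ be the point between $\mu$ and $\nu$ with $\lambda(S)=\frac12$. Only $S$ and its complement have weight $\frac12$ under $\lambda$. In particular $\lambda$ has full support, since $\lambda(x)=0$ would give $S\triangle\{x\}$ weight $\frac12$. Give each player $x\in X$ the weight $(1-\varepsilon)\lambda(x)$, and add a \emph{pivot} of weight $\varepsilon$. For small $\varepsilon>0$ these weights are tie-free, and we use the corresponding rule.

Let each player $x$ report $x$. By (B1), the outcome is $a$ if the pivot reports an element of $S$, and $b$ otherwise. Strategy-proofness for the pivot gives $(\alpha)$. In particular $a\in S$ and $b\notin S$. Applying $(\alpha)$ along a sequence of flips proves (F3).

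To prove $(\beta)$, let the players in $S$ change their reports to $a$, one at a time. By Claim \ref{basic}, at every stage the outcome is $a$ if the pivot reports an element of $S$. We claim that at every stage the outcome differs from $a$ if the pivot reports $b$. This holds initially. Suppose that it is $c\neq a$ just before player $x\in S$ changes her report. A pivot with top $x$ obtains $a$ by reporting $x$, and $c$ by reporting $b$, so $a\succ_xc$. Strategy-proofness for player $x$ then prevents her change from producing $a$, which proves the claim.

At the end, with the pivot reporting $b$, the reports have a distribution $\omega$ with $F(\omega)\neq a$. It gives weight $\frac{1-\varepsilon}2$ to $a$ and weight $\frac{1+\varepsilon}2$ to $X\setminus S$. Since $\lambda$ has full support and $\varepsilon$ is small, every set in $W(\omega)$ that omits $a$ includes all of $X\setminus S$. Let $\rho$ be tie-free with $\rho(X\setminus S)>\frac12$. Then every set in $W(\omega)\setminus W(\rho)$ contains $a$. By (F3), $a\succ_aF(\omega)\pref_aF(\rho)$, so $F(\rho)\neq a$. This proves $(\beta)$.

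Finally, suppose that $F(\mu)\neq a$, and pass from $[a]$ to $\mu$ by flips. The first flip that changes the outcome is that of a set $S\notin W(\mu)$. Then $X\setminus S$ belongs to $W(\mu)$, and it blocks $a$ by $(\beta)$. This is (F4).
\end{proof}

\section{Appendix C}

\textbf{Related literature}\smallskip

The median semilattice of total preorders goes back to Janowitz (1984). Aggregation in median structures was studied by Bandelt, Barth\'elemy (1984) and Monjardet (1990), among others. Nehring, Puppe (2007, 2010) connect median spaces with strategy-proofness and with Arrowian aggregation, and exhibit a median property space on total preorders. The passage from a monotonic majority rule to unique medians in Proposition 2 is a metric version of that connection. Savaglio, Vannucci (2022) characterize the strategy-proof rules on median semilattices and apply the result to social welfare functions; Example 1 is their co-majority rule. Vannucci (2022) discusses its stalemates. The present paper asks whether any other neutral structure avoids violations of the weak Pareto principle.

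Bossert, Storcken (1992) prove an impossibility for coalitional strategy-proofness under the Kemeny distance, given an auxiliary independence condition. Athanasoglou, Bonkoungou, Ehlers (2025) rule out anonymous Kemeny-strategy-proof rules that always select a submitted ranking, once there are enough alternatives. Lederer (2026), extending joint work with Eberl, gives a computer-aided proof that no anonymous and weakly Paretian rule on linear orders is Kemeny-strategy-proof for $|A|\geq5$ and even $n$, or for $|A|=4$ and $n$ divisible by four. He also obtains an impossibility for rules that return the majority relation whenever it is a linear order. These results and ours do not imply one another. They concern one distance, but allow a misreport to replace the outcome by an equally distant one. Theorem 1 covers every neutral loss function, but only for rules that penalize misreports.

Bossert, Sprumont (2014) obtain positive results with a weaker notion, under which a misreport counts as a gain only if it yields an outcome between the agent's ranking and the truthful outcome. Their comparisons are incomplete, so Theorem 1 does not apply to them. Lain\'e, Ozkes, Sanver (2016) use linear preferences on rankings that respect betweenness, in order to study a stability property rather than incentives.

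The idea of recovering a structure on outcomes from a strategy-proof rule is found in Chatterji, Sanver, Sen (2013), Chatterji, Mass\'o (2018) and Bonifacio, Mass\'o, Neme (2023), who derive weak forms of single-peakedness in this way. Propositions 1 and 4 are tools in the same spirit. They rely on the standard devices of merging voters (see e.g.\ Aswal, Chatterji, Sen (2003)) and of pivotal voters. The last step of Proposition 3 is the familiar conflict between anonymity, neutrality and resoluteness (see Moulin (1983)). The three coordinates in Definition 3 correspond to Lagrange's resolvents $x_1+x_2-x_3-x_4$, $x_1-x_2+x_3-x_4$ and $x_1-x_2-x_3+x_4$ for the quartic. The proof for five alternatives, however, makes no use of Galois theory.

\section*{References}

{\small\parindent=0pt\parskip=2pt
Aswal N., Chatterji S., Sen A. (2003), Dictatorial domains, \emph{Economic Theory} 22.

Athanasoglou S., Bonkoungou S., Ehlers L. (2025), Strategy-proof preference aggregation and the anonymity-neutrality tradeoff, \emph{Games and Economic Behavior} 152.

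Bandelt H.-J., Barth\'elemy J.-P. (1984), Medians in median graphs, \emph{Discrete Applied Mathematics} 8.

Bonifacio A., Mass\'o J., Neme P. (2023), Preference restrictions for simple and strategy-proof rules: local and weakly single-peaked domains, \emph{Journal of Mathematical Economics} 106.

Bossert W., Sprumont Y. (2014), Strategy-proof preference aggregation: possibilities and characterizations, \emph{Games and Economic Behavior} 85.

Bossert W., Storcken T. (1992), Strategy-proofness of social welfare functions: the use of the Kemeny distance between preference orderings, \emph{Social Choice and Welfare} 9.

Chatterji S., Mass\'o J. (2018), On strategy-proofness and the salience of single-peakedness, \emph{International Economic Review} 59.

Chatterji S., Sanver R., Sen A. (2013), On domains that admit well-behaved strategy-proof social choice functions, \emph{Journal of Economic Theory} 148.

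Janowitz M.F. (1984), On the semilattice of weak orders of a set, \emph{Mathematical Social Sciences} 8.

Lain\'e J., Ozkes A.I., Sanver R. (2016), Hyper-stable social welfare functions, \emph{Social Choice and Welfare} 46.

Lederer P. (2026), The impossibility of strategyproof rank aggregation, arXiv:2602.06582. Preliminary version with M. Eberl in AAMAS 2026.

Monjardet B. (1990), Arrowian characterizations of latticial federation consensus functions, \emph{Mathematical Social Sciences} 20.

Moulin H. (1983), \emph{The Strategy of Social Choice}, North-Holland.

Nehring K., Puppe C. (2007), The structure of strategy-proof social choice. Part I, \emph{Journal of Economic Theory} 135.

Nehring K., Puppe C. (2010), Abstract Arrowian aggregation, \emph{Journal of Economic Theory} 145.

Post E.L. (1941), \emph{The Two-Valued Iterative Systems of Mathematical Logic}, Princeton University Press.

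Savaglio E., Vannucci S. (2022), Strategy-proof aggregation rules in median semilattices with applications to preference aggregation, arXiv:2208.12732.

van de Vel M. (1993), \emph{Theory of Convex Structures}, North-Holland.

Vannucci S. (2022), Agenda manipulation-proofness, stalemates, and redundant elicitation in preference aggregation. Exposing the bright side of Arrow's theorem, arXiv:2210.03200.
\par}

\end{document}
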